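# SIEVE ESTIMATORS IN SEMIMARTINGALE REGRESSION MODELS WITH JUMPS: THE WORST ORTHONORMAL BASIS

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Method of sieves, semimartingale, point process, confidence band, Menshov–Rademacher inequality, Fréchet distribution.

## ABSTRACT

McKeague (1986b) proved a functional central limit theorem for integrated sieve estimators built from a general orthonormal basis, assuming that the noise is continuous. Under his moment and nondegeneracy conditions, with sieve dimension $d_n\to\infty$, $d_n=o(n^{1/2})$, we show that continuity of the covariate-weighted noise is necessary. If it has jumps, then for a generic basis, in the sense of category, the uniform error has exact order $n^{-1/2}\log d_n$ along a subsequence. No basis gives a larger order. For one covariate we find all possible limit laws of the error on this scale, and show that its worst-case distribution function converges to a Fréchet law with an explicit constant.

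## 1. Introduction

This paper concerns the regression model of McKeague (1986a,b),

$$X(t)=X(0)+\int_0^tY(s)'\alpha(s)\,ds+M(t),\qquad t\in[0,1].\tag{1.1}$$

The covariate $Y=(Y_1,\dots,Y_p)'$ is predictable, $\alpha$ is an unknown function, and $M$ is a square integrable martingale. From $n$ replicates, each $\alpha_j$ is fitted by least squares on the first $d_n$ elements of an orthonormal basis. The integral $\hat A^{(n)}$ of the fit estimates $A(t)=\int_0^t\alpha$.

McKeague (1986b) gave two limit theorems for $\hat A^{(n)}$, and neither asks anything of the basis except that it approximate $\alpha$. His Theorem 2.1, on finite dimensional distributions, allows $M$ to jump. His Theorem 2.5, on weak convergence in $C[0,1]$, requires $M$ to be continuous. It is the second theorem that yields confidence bands, and its hypothesis excludes survival data. Can the hypothesis be dropped? If not, how large can the uniform error be?

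We show that it cannot be dropped in any model satisfying his conditions in which $\int Y\,dM$ has jumps. The loss is a factor $\log d_n$, and it is caused by a single jump in the sample. For $p=1$ the answer is exact. For example, take censored survival data with bounded hazard $\alpha$ and with probability $K(t)$, bounded away from zero, of being at risk at time $t$. If $A^{(n)}$ is the integral of the projection of $\alpha$ on the sieve, then

$$\inf_{\text{bases}}P\Big(\sqrt n\sup_t|\hat A^{(n)}(t)-A^{(n)}(t)|\le x\log d_n\Big)\longrightarrow\exp\Big(-\frac{\operatorname{ess\,sup}\alpha}{4\pi^2x^2}\int_0^1\frac{dt}{K(t)}\Big).\tag{1.2}$$

For $p\ge2$ we obtain upper and lower bounds of this form, with constants that need not agree.

Functional limit theorems in the presence of jumps are known for particular sieves. McKeague (1988) treated grouped data in the additive risk model. In density estimation, Bickel and Ritov (2003) asked when estimators can be integrated without loss of rate, and Giné and Nickl (2009) and Radulović and Wegkamp (2009) proved uniform central limit theorems for wavelet and Fourier estimators. Strassen and Dudley (1969) and Hahn (1977) gave examples of the failure of the central limit theorem in spaces of continuous functions. We know of no earlier result showing that projection on a sieve can cause such a failure, or measuring its size.

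Our main analytic tool is the inequality of Rademacher (1922) and Menshov (1923). Our bad sieves adapt the Hilbert matrix example which shows that inequality to be sharp; see Kwapień and Pełczyński (1970) and Kashin and Saakyan (1989). The constant $1/\pi$ in this circle of ideas is also known; see Bennett (1977) and Mathias (1993).

Limit laws are described in section 2, and confidence bands in section 3. Section 4 contains the proofs.

## 2. Asymptotic distributions

Let $(X_i,M_i,Y^i)$, $i=1,\dots,n$, be independent copies of $(X,M,Y)$. A *basis* is a $p$-tuple of complete orthonormal sequences $(\phi_{jr},r\ge1)$ in $L^2[0,1]$. The sieve $V_n$ consists of the $\mathbb R^p$-valued functions whose $j$th component lies in $\operatorname{span}\{\phi_{jr},r\le d_n\}$ for each $j$. The estimator $\hat\alpha^{(n)}\in V_n$ solves

$$\int_0^1g'\hat K\hat\alpha^{(n)}dt=\frac1n\sum_{i=1}^n\int_0^1g'Y^i\,dX_i\quad\text{for all }g\in V_n,\qquad \hat K=\frac1n\sum_{i=1}^nY^iY^{i\prime}.\tag{2.1}$$

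Its definition when this system is singular is immaterial. Put

$$K(t)=E\,Y(t)Y(t)',\qquad L(t)=K(t)^{-1},\qquad\gamma_j=\int_0^1L_{jj}(t)\,dt.$$

The following assumptions are made throughout.

**(C1)** $\int_0^1|\alpha|^2dt<\infty$, $\sup_tE|Y(t)|^4<\infty$, and the eigenvalues of $K(t)$ are bounded away from zero.

**(C2)** $\langle M\rangle$ has a density $\sigma$, and $\sup_tE[|Y(t)|^4\sigma(t)^2]<\infty$.

**(C3)** $d_n\to\infty$ and $d_n=o(n^{1/2})$.

Conditions (A1)–(A4) of McKeague (1986b) imply (C1), and (C2) is his (B2).

Let $\alpha^{(n)}$ be the projection of $\alpha$ on $V_n$ for the inner product $\int g'Kh\,dt$. Let $\hat A^{(n)}$ and $A^{(n)}$ be the integrals from $0$ of $\hat\alpha^{(n)}$ and $\alpha^{(n)}$. For $p=1$ this is McKeague's centering. For any $p$ it can be replaced by $A$ when $n\int|\alpha-\alpha^{(n)}|^2\to0$. We study

$$D_{jn}=\sqrt n\sup_{t\in[0,1]}|\hat A_j^{(n)}(t)-A_j^{(n)}(t)|.$$

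Under termwise convergence the bases form a $G_\delta$ subset of a countable product of copies of $L^2$, and hence a Polish space. A property holds for a *generic* basis if it holds on a dense $G_\delta$. That set may depend on the model and on $(d_n)$.

**Theorem 2.1.** Suppose that (C1)–(C3) hold.

(i) If $\int Y\,dM$ is a.s. continuous, then for every basis $\sqrt n(\hat A^{(n)}-A^{(n)})$ converges weakly in $C[0,1]^p$ to the centered Gaussian martingale with covariance $\int_0^tL\,E[\sigma YY']\,L\,ds$.

(ii) Otherwise there is a $j$ such that, for a generic basis, $D_{jn}/\log d_n$ converges in distribution along a subsequence to an a.s. positive random variable. In particular $D_{jn}\to\infty$ in probability along that subsequence.

Part (i) is essentially McKeague's theorem and is included for completeness. Part (ii) applies however slowly $d_n$ grows.

To describe the limit laws, introduce the standardized jump sizes

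$$z_j(s)=K_{jj}(s)^{-1/2}|Y_j(s)\Delta M(s)|\quad(1\le j\le p),\qquad z_0(s)=\{Y(s)'L(s)Y(s)\}^{1/2}|\Delta M(s)|.$$

When $p=1$ we have $z_0=z_1$. By (C2) and disintegration, there are measures $\kappa_{js}$ on $(0,\infty)$, of uniformly bounded mass, such that for all Borel $h\ge0$

$$E\sum_sh(s,z_j(s))\,z_j(s)^2=\int_0^1\!\!\int h(s,y)\,\kappa_{js}(dy)\,ds,\qquad0\le j\le p.\tag{2.2}$$

Give the finite measures on $(0,\infty)$ the bounded Lipschitz metric. Let $\mathcal K_j$ be the essential range of $s\mapsto\kappa_{js}$: the set of $\kappa$ each of whose neighborhoods contains $\kappa_{js}$ for a set of $s$ of positive measure. By separability, $\kappa_{js}\in\mathcal K_j$ for a.e. $s$.

For $1\le j\le p$, $\kappa\in\mathcal K_j$ and $\rho>0$, define a measure $\nu_{\kappa,\rho}$ on $(0,\infty)$ by

$$\int\psi\,d\nu_{\kappa,\rho}=\frac{\gamma_j}{4\pi^2}\int\frac{\psi(\rho y)}{(\rho y)^2}\,\kappa(dy).\tag{2.3}$$

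Let $\mathcal C_j$ be the closed convex hull of these measures in the vague topology on $(0,\infty)$. It contains $0$, as is seen by letting $\rho\to\infty$. Write

$$F_\nu(x)=\exp\{-\nu(x,\infty)\},\qquad x\ge0.$$

**Theorem 2.2.** Suppose that (C1)–(C3) hold and $1\le j\le p$.

(i) For every basis, $D_{jn}=O_P(\log d_n)$.

(ii) For a generic basis, every $F_\nu$ with $\nu\in\mathcal C_j$ is the limit law of $D_{jn}/\log d_n$ along some subsequence.

(iii) If $p=1$, no basis has any other subsequential limit law.

**Remark 2.3.** A basis with all the generic properties asserted in this paper can be found with any prescribed initial segment. Taking $\alpha_j$ in the span of $\phi_{j1}$ makes $A^{(n)}=A$, so the failure is unrelated to bias. If the initial segment consists of trigonometric polynomials, the whole basis can be chosen to consist of them.

The familiar sieves do not behave in this way.

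**Proposition 2.4.** Suppose that (C1)–(C3) hold and that $t\mapsto E\sum_{s\le t}|Y(s)\Delta M(s)|^4$ is Lipschitz. Then the weak convergence in Theorem 2.1(i) holds for every basis such that $\sup_t\sum_j\sum_{r\le d_n}\phi_{jr}(t)^2=O(n)$.

This covers the Fourier and Walsh functions in any order, and the Legendre polynomials in their usual order.

## 3. Confidence bands

By Theorem 2.1(ii), when $\int Y\,dM$ jumps, a band for $A^{(n)}$ of the form $\hat A^{(n)}\pm O_P(n^{-1/2})$ has coverage tending to zero along a subsequence, for a generic basis. We now find the width needed to protect against all bases. Define

$$w(\kappa)=\sup_{y>0}\,y^2\!\int_{(y,\infty)}\frac{\kappa(du)}{u^2},\qquad c_j^2=\frac{\gamma_j}{4\pi^2}\operatorname*{ess\,sup}_sw(\kappa_{js}),\qquad\bar c_j^{\,2}=\frac{\gamma_j}{4\pi^2}\operatorname*{ess\,sup}_sw(\kappa_{0s}).$$

Thus $w(\kappa_{js})$ is the supremum of $y^2$ times the mean rate, at time $s$, of standardized jumps exceeding $y$. Both constants are finite, and $c_j>0$ exactly when $\int Y_j\,dM$ jumps with positive probability.

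**Theorem 3.1.** Suppose that (C1)–(C3) hold and $1\le j\le p$.

(i) For each $x>0$, every limit point of $\inf_{\text{bases}}P(D_{jn}\le x\log d_n)$ lies between $\exp(-\bar c_j^{\,2}/x^2)$ and $\exp(-c_j^2/x^2)$.

(ii) For a generic basis, $\liminf_nP(D_{jn}\le x\log d_n)$ lies between the same bounds for all $x>0$.

In particular, if $p=1$,

$$\lim_{n\to\infty}\ \inf_{\text{bases}}P(D_{1n}\le x\log d_n)=\exp(-c_1^2/x^2).$$

For $p=1$ and $x>0$, the band $\hat A^{(n)}\pm xn^{-1/2}\log d_n$ therefore covers $A^{(n)}$ with asymptotic probability at least $1-\beta$ for every basis if and only if

$$x\ge c_1\{-\log(1-\beta)\}^{-1/2}.$$

We give two cases in which everything is explicit.

**Corollary 3.2.** Let $p=1$, let $Y$ take values in $\{0,1\}$, and let $X$ be a counting process with intensity $\alpha Y$. Suppose that $\alpha$ is bounded, $K(t)=P(Y(t)=1)$ is bounded away from zero, and (C3) holds. Then (1.2) holds. A distribution function $F$ on $[0,\infty)$ is a subsequential limit law of $D_{1n}/\log d_n$ for some basis if and only if

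$$-\int_0^\infty2x\log F(x)\,dx\le\frac{\operatorname{ess\,sup}\alpha}{4\pi^2}\int_0^1\frac{dt}{K(t)}.\tag{3.1}$$

A generic basis has all these limit laws.

**Corollary 3.3.** Let $\hat F_n$ be the integral of the orthogonal series estimator of Čencov (1962), with $d_n$ terms, based on $n$ independent observations from a bounded density $\alpha$ on $[0,1]$. Under (C3), the conclusions of Corollary 3.2 hold for $\sqrt n\sup_t|\hat F_n(t)-E\hat F_n(t)|$, with $K\equiv1$.

## 4. Proofs of Theorems

**Notation.** Fix $j$ and write $d=d_n$, $\gamma=\gamma_j$. Constants $C$ do not depend on $n$ or on the basis. In Lemmas 4.1 and 4.4 the basis may change with $n$, so their conclusions are uniform over bases.

Let $\mathcal H$ be $L^2([0,1];\mathbb R^p)$ with inner product $(g,h)=\int g'Kh\,dt$ and norm $\|\cdot\|$. This norm is equivalent to the usual norm $\|\cdot\|_2$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ on $V_n$. With $e_j$ the $j$th unit vector, put

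$$f_t=Le_j1_{[0,t]},\qquad g_t=\Pi f_t.$$

Then $(h,f_t)=\int_0^th_j$, the curve $f_t$ has orthogonal increments, and $\|f_1\|^2=\gamma$. If $(\chi_a)$ is an orthonormal basis of $V_n$ in $\mathcal H$, we use the version

$$g_t(s)=\sum_a\chi_a(s)\int_0^t\chi_{aj}(u)\,du.\tag{4.1}$$

The *envelope* of a family $h=(h_t)$ in $\mathcal H$ is $h^*(s)=\sup_t|K(s)^{1/2}h_t(s)|$. Finally, let

$$W_n=n^{-1/2}\sum_{i=1}^n\int_0^\cdot Y^i\,dM_i,\qquad S_n(t)=\int_0^1g_t(s)'\,dW_n(s).$$

The bracket of a vector martingale means the trace of its bracket matrix. For a deterministic matrix function $h$, with Hilbert–Schmidt norm $|h|$, (C2) and Minkowski's inequality give

$$\Big\{E\Big\langle\int h\,dW_n\Big\rangle_1^2\Big\}^{1/2}\le C\int_0^1|h|^2ds.\tag{4.2}$$

We also use the following dimension-free inequality for a martingale $U$ in a Euclidean space, with $U(0)=0$ and continuous bracket:

$$E|U(1)|^4\le C\Big\{E\langle U\rangle_1^2+E\sum_s|\Delta U(s)|^4\Big\}.\tag{4.3}$$

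It follows from the Burkholder–Davis–Gundy inequality, because the martingale $[U]-\langle U\rangle$ has quadratic variation $\sum|\Delta U|^4$.

**Lemma 4.1.** We have

$$\sup_t\big|\sqrt n(\hat A_j^{(n)}-A_j^{(n)})(t)-S_n(t)\big|=O_P\big(dn^{-1/2}+\|\alpha-\alpha^{(n)}\|\big).$$

**Proof.** We follow McKeague's linearization. Let $\Gamma$ be multiplication by $L(\hat K-K)$, and put

$$\delta=\sqrt n(\hat\alpha^{(n)}-\alpha^{(n)}),\qquad\zeta=\sum_a\chi_a\int_0^1\chi_a'\,dW_n.$$

Equation (2.1) reads

$$(I+\Pi\Gamma\Pi)\delta=\zeta+\sqrt n\,\Pi\Gamma(\alpha-\alpha^{(n)}).$$

By (C1), $E\|\Gamma h\|^2\le C\|h\|^2/n$ for deterministic $h$. Summing over $h=\chi_a$ shows that the squared Hilbert–Schmidt norm of $\Pi\Gamma\Pi$ has mean at most $Cd/n$. Also $E\|\zeta\|^2\le Cd$ by (4.2). Hence the system is nonsingular with probability tending to one, and $\|\delta-\zeta\|$ has the stated order. Take inner products with $f_t$, noting that $(\zeta,f_t)=S_n(t)$. □

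**Proof of Theorem 2.1(i) and Proposition 2.4.** For a fixed basis $\Pi\to I$ strongly. The remainder in Lemma 4.1 therefore tends to zero, and $S_n(t)-\int f_t'\,dW_n\to0$ in mean square. The central limit theorem gives convergence of finite dimensional distributions, jointly in $j$.

If $W_n$ is continuous, (4.2) and (4.3) give $E|\int h'dW_n|^4\le C\|h\|^4$ for $h\in V_n$. In Proposition 2.4 there is an additional term $Cn^{-1}\int|h|^4$. It obeys the same bound, because $|h(s)|^2\le Cn\|h\|^2$. In both cases $E|S_n(t)-S_n(u)|^4\le C|t-u|^2$, and tightness follows from Billingsley (1968, Theorem 12.3). □

The next lemma is the square root factorization proof of the Menshov–Rademacher inequality, adapted to projections. Put $\beta_i=4^{-i}\binom{2i}{i}$. Since $\beta_i^2\le1/(\pi i)$ for $i\ge1$,

$$\ell_N:=\sum_{i=0}^{N-1}\beta_i^2\le2+\pi^{-1}\log N.$$

For points $x_0=0,x_1,\dots,x_N$ of a Euclidean space, define a Euclidean norm by

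$$|x|_\#^2=\ell_N\sum_{l=1}^N\Big|\sum_{i=1}^l\beta_{l-i}(x_i-x_{i-1})\Big|^2.$$

**Lemma 4.2.** (i) $\max_k|x_k|\le|x|_\#$.

(ii) If $h_0=0,h_1,\dots,h_N\in\mathcal H$ have orthogonal increments and $T$ is a contraction on $\mathcal H$, then

$$\int_0^1\big|\big(K(s)^{1/2}(Th_k)(s)\big)_k\big|_\#^2\,ds\le\ell_N^2\|h_N\|^2.$$

(iii) Let $\Pi$ be any orthogonal projection of rank $D\ge1$ on $\mathcal H$. Put $g_t=\Pi f_t$ and $g^{[N]}_t=g_{\lfloor Nt\rfloor/N}$. Then

$$\int_0^1\!\!\int_0^1|\partial_tg_t(s)|^2dt\,ds\le CD,\qquad\|(g-g^{[N]})^*\|_2^2\le CD/N,\tag{4.4}$$

$$\|g^*\|_2\le\frac{\gamma^{1/2}}{2\pi}\log D+C.\tag{4.5}$$

**Proof.** The generating function of $(\beta_i)$ is $(1-z)^{-1/2}$, so

$$x_k=\sum_{l=1}^k\beta_{k-l}\sum_{i=1}^l\beta_{l-i}(x_i-x_{i-1}).$$

The Cauchy–Schwarz inequality gives (i). The integral in (ii) is at most $\ell_N\sum_l\sum_{i\le l}\beta_{l-i}^2\|h_i-h_{i-1}\|^2$, which gives (ii).

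By (4.1), $\|\partial_tg_t\|^2=\sum_a\chi_{aj}(t)^2$. This proves the first bound in (4.4), and the second follows by Cauchy–Schwarz in $t$.

For (4.5) take $N=D$ and write $\Pi=\frac12(I+T)$, where $T$ is unitary. The envelope of $(f_t)$ is bounded. By (i) and (ii), that of $(Tf_{k/N})_k$ has $L^2$ norm at most $\ell_N\gamma^{1/2}$. Now use (4.4). □

**Lemma 4.3.** Let $U$ be a martingale in a Euclidean space with $U(0)=0$, continuous bracket, and $E\langle U\rangle_1^2\le\tau^2$. Let $\mathcal N$ be the number of its jumps of norm greater than $\eta$, and $U^\eta$ their sum. Then

$$E(\mathcal N-1)^+\le(\tau/\eta^2)^{3/2},\qquad P(|U(1)-U^\eta|>\varepsilon)\le C\Big(\frac{\tau^2+\eta^2\tau}{\varepsilon^4}+\frac{\tau^2}{\varepsilon^2\eta^2}\Big).$$

**Proof.** The process $\mathcal N(t)$ counting these jumps has a compensator $\Lambda$ with $d\Lambda\le\eta^{-2}d\langle U\rangle$. Thus $P(\mathcal N\ge1)\le\tau/\eta^2$, and

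$$E(\mathcal N-1)^+=E\int1\{\mathcal N(t-)\ge1\}\,d\Lambda(t)\le P(\mathcal N\ge1)^{1/2}\{E\Lambda(1)^2\}^{1/2}.$$

This is the first bound.

The running sum of the large jumps has a continuous compensator, with total variation at most $\langle U\rangle_1/\eta$. Subtracting the compensated sum from $U$ leaves a martingale with jumps at most $\eta$ and bracket at most $\langle U\rangle$. By (4.3) its fourth moment is at most $C(\tau^2+\eta^2\tau)$. Apply Markov's inequality to this martingale and to the compensator. □

For a family $h=(h_t)$, define a measure on $(0,\infty)$ by

$$\nu_n[h](G)=n\,E\,\#\Big\{s:\ \frac{\sup_t|h_t(s)'Y(s)\Delta M(s)|}{\sqrt n\log d}\in G\Big\},$$

and write $\nu_n=\nu_n[g]$. The numerator is at most $h^*(s)z_0(s)$. So (2.2) and (4.5) give

$$\int x^2\nu_n(dx)\le C,\qquad\nu_n(x,\infty)\le\frac{\int g^*(s)^2w(\kappa_{0s})\,ds}{x^2\log^2d}\le\frac{\bar c_j^{\,2}+o(1)}{x^2}.\tag{4.6}$$

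For $\psi\in C_c^1(0,\infty)$ and $x,y\ge0$ we have $|\psi(x)-\psi(y)|\le C_\psi|x-y|(x+y)$. By Cauchy–Schwarz,

$$\Big|\int\psi\,d\nu_n[g]-\int\psi\,d\nu_n[h]\Big|\le C_\psi\frac{\|(g-h)^*\|_2\,(\|g^*\|_2+\|h^*\|_2)}{\log^2d}.\tag{4.7}$$

The next lemma shows that, on the scale $\log d$, the error is that of one jump.

**Lemma 4.4.** Let $J_n=\sup_{s,t}|g_t(s)'\Delta W_n(s)|/\log d$. Then

$$D_{jn}/\log d=J_n+o_P(1),$$

and for each $x>0$,

$$P(J_n\le x)=\exp\{-\nu_n(x,\infty)\}+o(1).$$

**Proof.** By Lemma 4.1, $D_{jn}=\sup_t|S_n(t)|+O_P(1)$. Restricting $t$ to the grid $\{k/d\}$ changes $\sup_t|S_n(t)|$ by at most $d^{-1/2}\|\zeta\|_2=O_P(1)$. It changes $J_n\log d$ by at most

$$C\Big\{\sum_s(g-g^{[d]})^*(s)^2|\Delta W_n(s)|^2\Big\}^{1/2},$$

which is $O_P(1)$ by (4.4).

Fix an integer $q$. For large $n$, split the grid into $q$ runs $Q$ of consecutive points, each spanning a length at most $2/q$. Let $t_Q$ be the first point of $Q$. Both $S_n(t_Q)$ and $\sup_s|g_{t_Q}(s)'\Delta W_n(s)|$ are bounded in mean square. Consider the vector martingales

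$$U_Q(u)=\frac1{\log d}\Big(\int_0^u(g_t-g_{t_Q})'\,dW_n\Big)_{t\in Q}.$$

With $|\cdot|_\infty$ the maximum over coordinates, we have shown that

$$\frac{D_{jn}}{\log d}=\max_Q|U_Q(1)|_\infty+o_P(1),\qquad J_n=\max_Q\sup_s|\Delta U_Q(s)|_\infty+o_P(1).\tag{4.8}$$

Give the range of $U_Q$ the Euclidean norm $|\cdot|_\#$. By (4.2) and Lemma 4.2(ii) with $T=\Pi$, Lemma 4.3 applies with $\tau=C/q$. Suppose that $U_Q$ has at most one jump of $\#$-norm greater than $\eta$, and that $|U_Q(1)-U_Q^\eta|_\#\le\varepsilon$. Since $|\cdot|_\infty\le|\cdot|_\#$, we then have

$$\big|\,|U_Q(1)|_\infty-\sup_s|\Delta U_Q(s)|_\infty\big|\le\varepsilon+\eta.$$

The probability that the supposition fails for some $Q$ is at most

$$C\Big(\frac1{q^{1/2}\eta^3}+\frac1{q\varepsilon^4}+\frac{\eta^2}{\varepsilon^4}+\frac1{q\varepsilon^2\eta^2}\Big).$$

Let $n\to\infty$, then $q\to\infty$, then $\eta\to0$. With (4.8), this proves the first assertion.

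The $M_i$ are independent and have no fixed jump times, so a.s. they have no common jumps. Let $\mathcal N_x$ be the count whose mean defines $\nu_n(x,\infty)/n$. Then

$$P(J_n\le x)=\{1-P(\mathcal N_x\ge1)\}^n.$$

Each jump counted by $\mathcal N_x$ is a jump of norm greater than $x$ of the martingale $\int g^*L^{1/2}Y\,dM/(\sqrt n\log d)$. By (4.2) and (4.5), Lemma 4.3 applies to this martingale with $\tau=C/n$. Hence

$$P(\mathcal N_x\ge1)=E\mathcal N_x-E(\mathcal N_x-1)^+=\nu_n(x,\infty)/n+O(n^{-3/2}).$$

Since $\nu_n(x,\infty)$ is bounded, the second assertion follows. □

We now construct the bad sieves. Each step function is tied to a spike supported on a set so small that it contains only $O_P(1)$ large jumps of the whole sample.

**Lemma 4.5.** Let $\mathcal O$ be a vaguely open set that meets $\mathcal C_j$. Prescribe $r_0$ orthonormal functions in each of the $p$ coordinates. For every sufficiently large $n$, there is a basis beginning with these functions for which $\nu_n\in\mathcal O$.

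**Proof.** The set $\mathcal O$ contains a finite convex combination $\nu=\sum_m\theta_m\nu_{\kappa_m,\rho_m}$. It suffices to approximate $\int\psi\,d\nu$ for finitely many $\psi\in C_c^1(0,\infty)$. Fix $\varepsilon>0$. The set $G_m$ of $s$ for which $\kappa_{js}$ is within $\varepsilon$ of $\kappa_m$ has positive measure. Partition $[0,1]$ into intervals $T_m$ with $\int_{T_m}L_{jj}=\theta_m\gamma$.

*The sieve.* Put $N=d-r_0$, and let $I_1,\dots,I_N$ be the consecutive intervals of length $1/N$. Let $\mathcal S\subset\mathcal H$ consist of the functions constant on each $I_k$, and let $\mathcal S_0$ consist of those whose $j$th component is zero. With $\bar K_k$ the average of $K$ on $I_k$, put

$$a_k=\{(\bar K_k^{-1})_{jj}/N\}^{1/2},\qquad u_k=a_k^{-1}\bar K_k^{-1}e_j1_{I_k}.$$

The $u_k$ are orthonormal, the $u_k$ and $f_t$ are orthogonal to $\mathcal S_0$, and

$$(f_{k/N},u_i)=a_i1\{i\le k\}.$$

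The step functions $\sqrt N\,a_{\lceil Nt\rceil}$ are bounded above and away from zero, and converge in $L^2$ to $L_{jj}^{1/2}$.

Let $m(l)$ be the index with $l/N\in T_{m(l)}$. Choose disjoint Borel sets $E_l\subset G_{m(l)}$ of Lebesgue measure

$$|E_l|=\frac{a_l^2}{4\pi^2n\rho_{m(l)}^2},\qquad l=1,\dots,N.$$

This is possible for large $n$, since the total measure is $O(1/n)$. The functions

$$v_l=|E_l|^{-1/2}K_{jj}^{-1/2}1_{E_l}e_j$$

are orthonormal in $\mathcal H$. With $H$ the orthogonal matrix of Lemma 4.6 below, set

$$w_k=u_k+\sum_lH_{lk}v_l,\qquad V^\circ=\mathcal S_0+\operatorname{span}\{w_1,\dots,w_N\}.$$

If $u\in\mathcal S$, then $\sup|u|\le C\sqrt N\|u\|$. Hence, for $v\in\operatorname{span}\{v_l\}$,

$$|(u,v)|\le C(N/n)^{1/2}\|u\|\|v\|,\qquad|(f_t,v)|\le Cn^{-1/2}\|v\|.\tag{4.9}$$

Thus for $\varphi=u+\sum x_iw_i$ with $u\in\mathcal S_0$, uniformly in $u$ and $x$,

$$\|\varphi\|^2=(1+o(1))(\|u\|^2+2|x|^2).\tag{4.10}$$

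The components of $w_k$ other than the $j$th are step functions. So $V^\circ$ is a product of $p$ scalar spaces, each of dimension $N$ by (4.10). Enlarge each to a space of dimension $d$ containing the prescribed functions. Choose an orthonormal basis of that space beginning with those functions, and complete it. This defines the basis, and $V_n\supset V^\circ$.

*Its projections.* Let $\Pi^\circ$ be the projection on $V^\circ$, and put $y_k=\frac12\sum_{i\le k}a_iw_i\in V^\circ$. For $\varphi$ as above, (4.9) shows that both $(f_{k/N},\varphi)$ and $(y_k,\varphi)$ equal

$$\sum_{i\le k}a_ix_i+O\big((N/n)^{1/2}\big)(\|u\|+|x|).$$

By (4.10), $\|\Pi^\circ f_{k/N}-y_k\|^2\le CN/n$. The squared $L^2$ norm of the envelope of these $N$ differences is therefore at most $CN^2/n=o(1)$.

Three further terms have envelopes bounded in $L^2$:

- $(\Pi-\Pi^\circ)f_t$, by (4.5), since $\Pi-\Pi^\circ$ is a projection of fixed rank $pr_0$;
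- $\Pi^\circ(f_t-f_{\lfloor Nt\rfloor/N})$, by (4.4);
- $\sum_{i\le k}a_iu_i$, which is uniformly bounded.

It follows that

$$\|(g-h)^*\|_2=O(1),\qquad\text{where}\quad h_t=\frac12\sum_l\Big(\sum_{i\le\lfloor Nt\rfloor}H_{li}a_i\Big)v_l.$$

By (4.5) and (4.7), we may replace $\nu_n$ by $\nu_n[h]$.

*Its jumps.* Put

$$B_l=\max_k\Big|\sum_{i\le k}H_{li}a_i\Big|,\qquad R_l=\frac{B_l}{2(n|E_l|)^{1/2}\log d}=\frac{\pi B_l}{a_l\log d}\,\rho_{m(l)}.$$

In the definition of $\nu_n[h]$, a jump at $s\in E_l$ has size $R_lz_j(s)$, and jumps elsewhere have size zero. Write $\psi_0(x)=\psi(x)/x^2$. By (2.2),

$$\int\psi\,d\nu_n[h]=\sum_l\frac{B_l^2}{4\log^2d}\cdot\frac1{|E_l|}\int_{E_l}\int\psi_0(R_ly)\,\kappa_{js}(dy)\,ds.$$

By Lemma 4.6, the step functions $NB_{\lceil Nt\rceil}^2/\log^2d$ and $R_{\lceil Nt\rceil}$ are uniformly bounded. On $T_m$ they converge in measure to $L_{jj}(t)/\pi^2$ and $\rho_m$, respectively.

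The functions $y\mapsto\psi_0(R_ly)$ are uniformly bounded and Lipschitz. Replacing $\kappa_{js}$ by $\kappa_{m(l)}$ therefore changes the sum by at most $C_\psi\varepsilon$, with $C_\psi$ independent of $\varepsilon$. After this replacement the sum converges to

$$\sum_m\frac{\theta_m\gamma}{4\pi^2}\int\psi_0(\rho_my)\,\kappa_m(dy)=\int\psi\,d\nu.$$

Choosing $\varepsilon$ small enough proves the lemma. □

**Proof of Theorem 2.2.** Part (i) follows from Lemma 4.4 and (4.6). Also by (4.6), the sequence $(\nu_n)$ is vaguely relatively compact and $\nu_n(x,\infty)\le C/x^2$. So Lemma 4.4 shows that, along any subsequence,

$$\nu_n\to\nu\ \text{vaguely}\quad\Longrightarrow\quad D_{jn}/\log d_n\xrightarrow{\mathcal D}F_\nu.\tag{4.11}$$

For fixed $n$, the measure $\nu_n$ depends continuously on the basis. Indeed, $g_t$ is a linear combination of the $pd$ spanning functions. Its coefficients, obtained by inverting their Gram matrix, depend continuously on those functions, uniformly in $t$. Thus (4.7) applies.

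Consequently, for each open $\mathcal O$ meeting $\mathcal C_j$ and each $n_0$, the set

$$\{\text{bases}:\ \nu_n\in\mathcal O\text{ for some }n\ge n_0\}\tag{4.12}$$

is open. It is dense by Lemma 4.5. Intersect these sets over $j$, over $n_0$, and over those members $\mathcal O$ of a countable base for the vague topology that meet $\mathcal C_j$. By Baire's theorem the intersection is a dense $G_\delta$. For a basis in it, every $\nu\in\mathcal C_j$ is a subsequential limit of $(\nu_n)$. Now (4.11) proves (ii).

If $p=1$, then $\sup_t|g_t(s)Y(s)\Delta M(s)|=g^*(s)z_1(s)$. Hence

$$\nu_n=\int_{\{g^*>0\}}\theta_n(s)\,\nu_{\kappa_{1s},\rho_n(s)}\,ds,\qquad\rho_n(s)=\frac{g^*(s)}{\sqrt n\log d},\qquad\theta_n(s)=\frac{4\pi^2g^*(s)^2}{\gamma\log^2d}.$$

By (4.5), $\int\theta_n\le1+o(1)$. The set $\mathcal C_1$ is closed and convex and contains $0$, so it contains $\nu_n/\max(1,\int\theta_n)$. It therefore contains every vague limit point of $(\nu_n)$. Relative compactness and (4.11) give (iii). □

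**Proof of Theorem 2.1(ii).** For some $j$, the set $\mathcal K_j$ contains a measure $\kappa\ne0$. The measure $\nu=\sum_{m\ge1}2^{-m}\nu_{\kappa,2^{-m}}$ belongs to $\mathcal C_j$. By (2.3), the mass of $\nu_{\kappa,\rho}$ is $\rho^{-2}$ times that of $\nu_{\kappa,1}$. So $\nu$ has infinite mass and $F_\nu(0)=0$. Apply Theorem 2.2(ii). □

**Proof of Remark 2.3.** Enumerate the countably many conditions (4.12), and meet them in turn by Lemma 4.5, keeping the functions already chosen. Each step fixes only finitely many further functions. After each step, add one function in each coordinate so that the next Fourier function lies in the span. This ensures completeness.

For the last assertion, use the continuity of $\nu_n$ at each step. The new functions may be replaced by nearby trigonometric polynomials and then orthonormalized. □

**Proof of Theorem 3.1.** Apply Lemma 4.4 and (4.6) at $x'<x$, and let $x'\uparrow x$. This gives the lower bounds, uniformly over bases.

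For the upper bounds take $x'>x$. If $\rho=x'/y$, then

$$\nu_{\kappa,\rho}(x',\infty)=\frac{\gamma}{4\pi^2x'^2}\,y^2\int_{(y,\infty)}\frac{\kappa(du)}{u^2}.$$

Since $\kappa_{js}\in\mathcal K_j$ for a.e. $s$, the vaguely open set

$$\mathcal O=\{\nu:\ \nu(x',\infty)>c_j^2/x'^2-\varepsilon\}$$

meets $\mathcal C_j$ for every $\varepsilon>0$. By Lemma 4.5, for every large $n$ some basis has $\nu_n\in\mathcal O$. Every basis in the dense $G_\delta$ constructed above has $\nu_n\in\mathcal O$ infinitely often. In either case, for these $n$, Lemma 4.4 gives

$$P(D_{jn}\le x\log d_n)\le\exp(\varepsilon-c_j^2/x'^2)+o(1).$$

Let $\varepsilon\downarrow0$ and $x'\downarrow x$. Finally, $c_1=\bar c_1$ when $p=1$. □

**Proof of Corollary 3.2.** Here $\sigma=\alpha Y$, so (C1) and (C2) hold. The measure $\kappa_{1s}$ is a point mass of size $\alpha(s)$ at $K(s)^{-1/2}$. Thus $w(\kappa_{1s})=\alpha(s)$, and $c_1^2$ is the right side of (3.1). This proves (1.2).

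Every $\kappa\in\mathcal K_1$ has mass at most $\operatorname{ess\,sup}\alpha$. Among the measures $x^2\nu_{\kappa,\rho}(dx)$ are point masses, at any given location, of size arbitrarily close to $c_1^2$. Hence

$$\mathcal C_1=\Big\{\nu:\int x^2d\nu\le c_1^2\Big\}.$$

Since $\int x^2d\nu=-\int_0^\infty2x\log F_\nu(x)\,dx$, Theorem 2.2 completes the proof. □

**Proof of Corollary 3.3.** Apply Corollary 3.2 with $Y\equiv1$ and $X$ a Poisson process of intensity $\alpha$. The points of the $n$ copies can be written $\xi_1,\dots,\xi_{N_n}$, where the $\xi_i$ are independent with density $\alpha$ and $N_n$ is an independent Poisson variable of mean $n$. Then

$$\hat A^{(n)}(t)=\frac1n\sum_{i\le N_n}g_t(\xi_i),\qquad\hat F_n(t)=\frac1n\sum_{i\le n}g_t(\xi_i),\qquad A^{(n)}=E\hat F_n.$$

The two centered processes, multiplied by $\sqrt n$, differ by two terms. The first is $n^{-1/2}(N_n-n)A^{(n)}$, which is uniformly $O_P(1)$. The second is $\pm n^{-1/2}$ times a sum of $|N_n-n|$ independent centered copies of the path $t\mapsto g_t(\xi_1)$.

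An absolutely continuous path $x$ with $x(0)=0$ satisfies

$$\sup_t|x(t)|\le|(x(k/d))_k|_\#+d^{-1/2}\|\partial_tx\|_2.$$

Both seminorms on the right come from inner products, so their mean squares add over independent centered summands. By Lemma 4.2, the supremum of the second term has mean square at most

$$Cn^{-1}E|N_n-n|\log^2d=o(\log^2d),$$

uniformly over bases. The conclusions of Corollary 3.2 therefore carry over. □

### Appendix to the proof of Lemma 4.5

The matrix below is a standard orthogonal form of the finite Hilbert matrix.

**Lemma 4.6.** The matrix

$$H_{lk}=\frac1{N\sin\{\pi(l-k+\frac12)/N\}},\qquad1\le l,k\le N,$$

is orthogonal. Suppose that $a_1,\dots,a_N>0$, depending on $N$, are such that the step functions $\sqrt N\,a_{\lceil Nt\rceil}$ are uniformly bounded and converge in $L^2$ to $b$. Put $B_l=\max_k|\sum_{i\le k}H_{li}a_i|$. Then the step functions $\pi\sqrt N\,B_{\lceil Nt\rceil}/\log N$ are uniformly bounded and converge in $L^2$ to $b$.

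**Proof.** Summing a geometric series gives

$$H_{lk}=-\frac{\mathrm i}N\sum_{m=0}^{N-1}e^{2\pi\mathrm i(m+1/2)(l+1/2)/N}\,e^{-2\pi\mathrm i(m+1/2)k/N}.$$

So the real matrix $H$ is a product of unitary matrices, and is orthogonal.

Let $H^+$ be the matrix with entries $|H_{lk}|$. The entry $H_{li}$ is positive for $i\le l$ and negative for $i>l$. The partial sums defining $B_l$ therefore increase to $\frac12(H^+a)_l+\frac12(Ha)_l$ and then decrease to $(Ha)_l$. Consequently

$$B_l\le(H^+a)_l,\qquad\big|B_l-\tfrac12(H^+a)_l\big|\le\tfrac32|(Ha)_l|.\tag{4.13}$$

The matrix $H^+$ is circulant, with row sum $(2/\pi)\log N+O(1)$. This gives the uniform bound.

For fixed $\eta>0$, the entries of a row at circular distance greater than $\eta N$ from the diagonal have bounded sum. Thus $H^+$, divided by its row sum, acts on step functions as an average of rotations of the circle, with weights that concentrate at the identity. Rotation is continuous in $L^2$, so

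$$\frac{\pi\sqrt N\,(H^+a)_{\lceil Nt\rceil}}{2\log N}\longrightarrow b\quad\text{in }L^2.$$

Finally, $\sqrt N\,(Ha)_{\lceil Nt\rceil}$ has $L^2$ norm $|Ha|=|a|=O(1)$. The result follows from (4.13). □

## REFERENCES

Bennett, G. (1977). "Schur multipliers." *Duke Math. J.* 44, 603–639.

Bickel, P. J. and Ritov, Y. (2003). "Nonparametric estimators which can be 'plugged-in'." *Ann. Statist.* 31, 1033–1053.

Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

Čencov, N. N. (1962). "Evaluation of an unknown distribution density from observations." *Soviet Math. Dokl.* 3, 1559–1562.

Giné, E. and Nickl, R. (2009). "Uniform limit theorems for wavelet density estimators." *Ann. Probab.* 37, 1605–1646.

Hahn, M. G. (1977). "Conditions for sample-continuity and the central limit theorem." *Ann. Probab.* 5, 351–360.

Kashin, B. S. and Saakyan, A. A. (1989). *Orthogonal Series.* Amer. Math. Soc., Providence.

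Kwapień, S. and Pełczyński, A. (1970). "The main triangle projection in matrix spaces and its applications." *Studia Math.* 34, 43–68.

Mathias, R. (1993). "The Hadamard operator norm of a circulant and applications." *SIAM J. Matrix Anal. Appl.* 14, 1152–1167.

McKeague, I. W. (1986a). "Estimation for a semimartingale regression model using the method of sieves." *Ann. Statist.* 14, 579–589.

McKeague, I. W. (1986b). "Asymptotic theory for sieve estimators in semimartingale regression models." Technical Report M 722, Department of Statistics, Florida State University.

McKeague, I. W. (1988). "Asymptotic theory for weighted least squares estimators in Aalen's additive risk model." *Contemp. Math.* 80, 139–152.

Menshov, D. (1923). "Sur les séries de fonctions orthogonales." *Fund. Math.* 4, 82–105.

Rademacher, H. (1922). "Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen." *Math. Ann.* 87, 112–138.

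Radulović, D. and Wegkamp, M. (2009). "Uniform central limit theorems for pregaussian classes of functions." *High Dimensional Probability V*, IMS Collections 5, 84–102.

Strassen, V. and Dudley, R. M. (1969). "The central limit theorem and ε-entropy." *Lecture Notes in Math.* 89, 224–231. Springer, Berlin.
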